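# Asymptotically Periodic Steps and the Exact Order of Convergence of a Corrected Symmetric Rank One Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorems that identify the limit of a sequence of quasi-Newton matrices usually assume that the steps are uniformly linearly independent, in the whole space or in a subspace that they approach. We prove this property for the symmetric rank one (SR1) method with a scalar correction. We assume that the objective is strongly convex with a Lipschitz continuous Hessian, that the initial matrix dominates the Hessian at the starting point, and that the correction parameter is large enough.

Every run then converges. Unless it starts at the solution, its normalized steps approach a subspace of some dimension $M$, are uniformly linearly independent there, and become periodic, up to sign, with period $M+2$. The matrices converge to a limit that agrees with the Hessian precisely on that subspace. The order of convergence is exactly the positive root of $t^{M+1}=t^M+1$. For almost every admissible initial pair the subspace is the whole space.

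For SR1 without correction we prove the same periodicity and order, in the whole space, for generic initial data near a nondegenerate minimizer of a $C^3$ function whose third derivative is nonzero there.

**Key words:** quasi-Newton algorithms, symmetric rank one update, uniform linear independence, order of convergence

## 1. Introduction

This paper concerns the directions in which a quasi-Newton method moves as it approaches a minimizer $x^*$ of $f:\mathbb R^N\to\mathbb R$. The method learns about the Hessian only along its own steps. The directions therefore decide both the limit of the matrices and the speed of the iterates.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We consider the symmetric rank one update

$$U(B,s,y)=B-\frac{(Bs-y)(Bs-y)^t}{(Bs-y)^ts}\tag{1.1}$$

in the iteration

$$\begin{aligned}B_k&=(1+\kappa|H_k^{-1}g_k|)\,H_k,\qquad s_k=-B_k^{-1}g_k,\\ H_{k+1}&=(1+\kappa|s_k|)\,U(B_k,s_k,y_k).\end{aligned}\tag{1.2}$$

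Each iteration uses one gradient and no line search. For $\kappa=0$ this is the classical SR1 method with unit steps. For $\kappa>0$ the two scalar factors are a version of the correction of Rodomanov and Nesterov [10], which was applied to SR1 by Ye, Lin, Zhang, and Chang [11]. Unlike [11], we use Euclidean norms and compute the step from the corrected matrix.

Ge and Powell [2] and Stoer [3] proved convergence of variable metric matrices without identifying the limit. Conn, Gould, and Toint [4] showed that the SR1 matrices tend to the Hessian if the steps are uniformly linearly independent and the denominator in (1.1) is not too small. Boggs and Tolle [1] described the limit for the Broyden class when the steps approach a subspace R-linearly and are uniformly linearly independent within it. They stress that these conditions are assumed rather than derived from an algorithm. They also suggest studying updates that satisfy the secant equation only asymptotically, as (1.2) does.

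The sharp rates of Schuller [5] and Ritter [6] likewise rest on hypotheses about the generated sequence, and such hypotheses are not harmless. For BFGS with exact line searches, Xu and Hu [8] show that the expected product estimate can fail, and Liu, Li, and Wen [9] show that the Q-order can be one. Khalfan, Byrd, and Schnabel [7] reported that SR1 steps often do not appear uniformly independent in computations. They proved $(N+1)$-step superlinear convergence under other hypotheses on the run. For corrected or regularized SR1 methods, the bounds of [11] and of Wang, Fadili, and Ochs [12] need no such hypotheses. These bounds have the form $\exp(-ck\log k)$ and do not describe the directions.

We determine the asymptotic behavior of every run of (1.2) under the following assumptions:

- the Hessian of $f$ is at least $\nu I$, with $\nu>0$, and has Lipschitz constant $L$;
- $\kappa>0$ and $\kappa\ge L/\nu$;
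- $x_0\ne x^*$ and $H_0\succeq\nabla^2f(x_0)$.

We show that $x_k\to x^*$ and that $H_k$ has a limit $H^*$. Let $S$ be the null space of $H^*-\nabla^2f(x^*)$ and let $M=\dim S$. The normalized steps satisfy the hypotheses of [1] relative to $S$. Moreover, they approach a cycle of period $M+2$, up to sign, in which any two directions that are not neighbors are conjugate. The quotients

$$\frac{|x_{k+1}-x^*|}{|x_k-x^*|\,|x_{k-M}-x^*|}\qquad\text{and}\qquad\frac{\|H_k-H^*\|}{|x_{k-M}-x^*|}$$

eventually lie between positive constants. Hence the order is exactly $\tau_M$, the positive root of $t^{M+1}=t^M+1$. For almost every admissible $(x_0,H_0)$ we have $M=N$.

The number $\tau_N$ is the classical order of the sequential secant method with points in general position [15]. Griewank, Schlenkrich, and Walther [13] obtained it as a lower bound, without independence, for an update that uses adjoint derivatives. Kumada, Marumo, and Takeda [14] obtain doubly exponential convergence from exact eigenpairs involving the Hessian. The iteration (1.2) uses gradients only. The limiting cycles themselves are classical objects, related to Gauss's pentagramma mirificum and to frieze patterns [16], [17].

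In Section 2 we prove global convergence and reduce (1.2) to a difference system. Section 3 collects preliminary results. Section 4 contains the main argument, which rests on an almost increasing quantity attached to a Krylov basis. Section 5 extends it to a proper subspace, and Section 6 applies the results to (1.2). Section 7 gives a local theorem for $\kappa=0$, for generic initial data and a nonzero third derivative. Section 8 discusses the limitations of the results.

## 2. Problem formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For positive sequences, $a_k\lesssim b_k$ means $a_k=O(b_k)$ as $k\to\infty$, and $a_k\asymp b_k$ means that each is $O$ of the other. The constants may depend on the run.

Let $F(x)=\nabla^2f(x)$ and $F=F(x^*)$. Except in Section 7 we assume, for some $\nu>0$ and all $x,x'$,

$$F(x)\succeq\nu I,\qquad\|F(x)-F(x')\|\le L|x-x'|,\tag{2.1}$$

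and

$$\kappa>0,\qquad\kappa\ge L/\nu,\qquad x_0\neq x^*,\qquad H_0\succeq F(x_0).\tag{2.2}$$

Put

$$\varepsilon_k=|s_k|,\quad e_k=|x_k-x^*|,\quad\hat B_k=U(B_k,s_k,y_k),\quad J_k=\int_0^1F(x_k+ts_k)\,dt.$$

Then $y_k=J_ks_k$, and (2.1) gives

$$J_k\preceq(1+\tfrac12\kappa\varepsilon_k)F(x_k),\qquad F(x_{k+1})\preceq(1+\tfrac12\kappa\varepsilon_k)J_k.\tag{2.3}$$

The determinant argument in the next proof is taken from [11].

**Proposition 2.1:** The iteration (1.2) is well defined. For every $k$,

$$x_k\ne x^*,\qquad B_k\succ J_k,\qquad\hat B_k\succeq J_k,\qquad H_{k+1}\succ F(x_{k+1}).$$

Moreover $\sum\varepsilon_k<\infty$, the $B_k$ are bounded, and $e_k\asymp\varepsilon_k$.

*Proof:* Suppose that $H_k\succeq F(x_k)$ and $g_k\neq0$. Since $|H_k^{-1}g_k|\ge\varepsilon_k$, we have $B_k\succeq(1+\kappa\varepsilon_k)F(x_k)\succ J_k$. The vector

$$r_k=(B_k-J_k)s_k=-g_{k+1}$$

is therefore nonzero, and $r_k^ts_k>0$. The Cauchy–Schwarz inequality for $B_k-J_k$ gives $\hat B_k\succeq J_k$. Then $H_{k+1}\succ F(x_{k+1})$ by (2.3), which completes the induction.

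Let $\gamma_k=s_k^tB_ks_k=g_k^tB_k^{-1}g_k\ge\nu\varepsilon_k^2$. By Taylor's theorem,

$$f(x_{k+1})-f(x_k)\le-\gamma_k+\tfrac12s_k^tF(x_k)s_k+\tfrac16L\varepsilon_k^3\le-\tfrac12\gamma_k.$$

Thus $\sum\varepsilon_k^2<\infty$. From (1.2) we have $\kappa\varepsilon_k<1$ and

$$B_{k+1}=\beta_k\hat B_k,\qquad\beta_k=\frac{1+\kappa\varepsilon_k}{1-\kappa\varepsilon_{k+1}},$$

so $\sum_{j<k}\log\beta_j=O(\sqrt k)$. Also

$$\frac{\det B_j}{\det\hat B_j}=1+\frac{r_j^t\hat B_j^{-1}r_j}{r_j^ts_j}\ge1+\frac{\gamma_{j+1}}{\gamma_j}.$$

Since $\det B_k\ge\nu^N$, the convexity of $t\mapsto\log(1+e^t)$ gives

$$k\log\left(1+(\gamma_k/\gamma_0)^{1/k}\right)\le\sum_{j<k}\log\left(1+\frac{\gamma_{j+1}}{\gamma_j}\right)=O(\sqrt k).$$

Hence $\gamma_k^{1/k}\to0$ and $\sum\varepsilon_k<\infty$. It follows that $B_k\preceq(\prod_j\beta_j)B_0$ is bounded. Finally, $g_k=-B_ks_k$ gives $e_k\asymp|g_k|\asymp\varepsilon_k$. •

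We now isolate the properties on which the analysis depends.

**Definition 2.1:** An *SR1 system* in $\mathbb R^n$ consists of positive definite matrices $E_k$, unit vectors $u_k$, and positive summable numbers $\varepsilon_k$, defined for all large $k$, with the following properties. First,

$$E_ku_k=\lambda_ku_{k+1},\qquad\lambda_k>0.\tag{2.4}$$

Second, put

$$c_k=u_k^tu_{k+1}\in(0,1],\qquad\mu_k=\lambda_k/c_k,\qquad\hat E_k=E_k-\mu_ku_{k+1}u_{k+1}^t.$$

Then there is a constant $K\ge1$ such that

$$\|E_{k+1}-\hat E_k\|\le K\varepsilon_k,\qquad E_{k+1}\succeq\frac{\varepsilon_k}{K}I,\qquad\frac1K\le\frac{\varepsilon_{k+1}}{\lambda_k\varepsilon_k}\le K.\tag{2.5}$$

Note that $\hat E_k=U(E_k,u_k,0)$. Apart from (2.5), the perturbation $E_{k+1}-\hat E_k$ is arbitrary.

**Proposition 2.2:** There are matrices $R_k$ with $R_k^tR_k=J_k$ and $R_{k+1}-R_k=O(\varepsilon_k)$ such that

$$E_k=I-R_kB_k^{-1}R_k^t,\qquad u_k=\frac{R_ks_k}{|R_ks_k|},\qquad\varepsilon_k=|s_k|\tag{2.6}$$

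form an SR1 system in $\mathbb R^N$.

*Proof:* Let $W_k=J_k^{-1}-B_k^{-1}\succ0$. Then $g_{k+1}=-B_kW_ky_k$, and the inverse form of (1.1) is

$$\hat B_k^{-1}=B_k^{-1}+\frac{W_ky_ky_k^tW_k}{y_k^tW_ky_k}.\tag{2.7}$$

Consequently

$$s_{k+1}=\theta_kW_ky_k,\qquad\theta_k=\frac1{\beta_k}\left(1+\frac{y_k^tW_kB_kW_ky_k}{y_k^tW_ky_k}\right)\asymp1.$$

In particular $\varepsilon_{k+1}\lesssim\varepsilon_k$. Hence $\beta_k-1$ and $J_{k+1}^{1/2}-J_k^{1/2}$ are $O(\varepsilon_k)$.

Set $R_k=Q_kJ_k^{1/2}$ with $Q_0=I$. We obtain $Q_{k+1}$ by following $Q_k$ with the plane rotation that takes the direction of $Q_kJ_{k+1}^{1/2}s_{k+1}$ to that of $Q_kJ_k^{1/2}s_{k+1}$. This rotation is $I+O(\varepsilon_k)$. Now $R_{k+1}s_{k+1}$ is a positive multiple of

$$R_ks_{k+1}=\theta_kE_kR_ks_k.$$

This proves (2.4) and the last part of (2.5).

By (2.7), $\hat E_k=I-R_k\hat B_k^{-1}R_k^t$, which proves the first part of (2.5). Finally, (1.2) and (2.3) give

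$$B_{k+1}\succeq\frac{1+\kappa\varepsilon_k}{1+\kappa\varepsilon_k/2}\,J_{k+1},$$

so $E_{k+1}\succeq\frac14\kappa\varepsilon_kI$. •

## 3. Notation and preliminary results

**Proposition 3.1:** In an SR1 system, $\sum\mu_k<\infty$, the matrices $E_k$ converge, and

$$\varepsilon_{k+1}\le K\mu_kc_k\varepsilon_k.\tag{3.1}$$

The matrix $\hat E_k$ annihilates $u_k$, and its other eigenvalues are at least $\varepsilon_{k-1}/K$. In passing from $\hat E_k$ to $E_{k+1}$, these eigenvalues change by factors $1+O(\mu_{k-1})$, and the zero eigenvalue becomes $\asymp\varepsilon_k$. Moreover,

$$\det E_{k+1}\asymp\frac{\varepsilon_k}{\lambda_kc_k}\det E_k.\tag{3.2}$$

*Proof:* We have $0<\operatorname{tr}E_{k+1}\le\operatorname{tr}E_k-\mu_k+nK\varepsilon_k$. This gives $\sum\mu_k<\infty$ and hence the convergence of $E_k$. Inequality (3.1) is part of (2.5).

The assertions about eigenvalues follow from interlacing, (2.5) and (3.1). In an orthonormal basis beginning with $u_k$, the nonzero block of $\hat E_k$ is the Schur complement of the entry $u_k^tE_ku_k=\lambda_kc_k$. Its determinant is $\det E_k/(\lambda_kc_k)$, which gives (3.2). •

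In particular $\varepsilon_{k+1}/\varepsilon_k\to0$, so $\sum_{j\ge k}\varepsilon_j\asymp\varepsilon_k$. We use this without further comment. The following name is borrowed from [17].

**Definition 3.1:** A sequence $\{v_k\}$ of unit vectors in an $n$-dimensional inner product space is a *Napier cycle* if

(i) any $n$ consecutive vectors are linearly independent;

(ii) $\langle v_k,v_{k+1}\rangle>0$; and

(iii) $\langle v_j,v_k\rangle=0$ for $2\le|j-k|\le n$.

**Proposition 3.2** (cf. [16], [17]): If $v_0,\dots,v_{n+2}$ satisfy these conditions, then $v_{n+2}=(-1)^{n-1}v_0$.

*Proof:* The case $n=1$ is clear. For $n\geq2$, both vectors are orthogonal to $v_2,\dots,v_n$, so they agree up to sign.

The Gram matrix of $v_1,\dots,v_{n+1}$ is singular, positive semidefinite, and tridiagonal with positive off-diagonal entries. By the Perron–Frobenius theorem its null vector $(a_i)$ alternates strictly in sign. Taking the inner product of $\sum a_iv_i=0$ with $v_0$ shows that $\langle v_0,v_{n+1}\rangle$ has the sign $(-1)^{n-1}$. Since $\langle v_{n+2},v_{n+1}\rangle>0$, the result follows. •

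For $n\ge2$ a Napier cycle thus visits exactly $n+2$ lines. In the plane these are two pairs of perpendicular lines.

**Proposition 3.3:** If $\varepsilon_k\to0$ and $\varepsilon_{k+1}\asymp\varepsilon_k\varepsilon_{k-n}$, then $\tau_n^{-k}\log(1/\varepsilon_k)$ has a finite positive limit.

*Proof:* The numbers $\ell_k=\log(1/\varepsilon_k)$ satisfy $|\ell_{k+1}-\ell_k-\ell_{k-n}|\le C$. The companion matrix $A$ of this recurrence is nonnegative and primitive, with Perron root $\tau_n$. Hence $(A/\tau_n)^k$ converges. Variation of constants and dominated convergence show that $\tau_n^{-k}\ell_k$ converges. The limit is positive because $\ell_k\to\infty$ and

$$\ell_{k+1}-C\ge(\ell_k-C)+(\ell_{k-n}-C).\quad\bullet$$

Under this conclusion the Q-order and the R-order, as defined in [15], both equal $\tau_n$.

For a symmetric matrix $A$ of order $n\ge2$ and a unit vector $u$, put

$$\delta(A,u;\zeta)=\min\{|(A-\zeta I)v|:\ |v|=1,\ v^tu=0\},\qquad\delta(A,u)=\min_{\zeta\in\mathbb R}\delta(A,u;\zeta).$$

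This is a variant of the distance to uncontrollability [18]. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$, let $z_i$ be corresponding orthonormal eigenvectors, and put $h_i=z_i^tu$.

**Proposition 3.4:** If $\delta=\delta(A,u)>0$, then the $\sigma_i$ are distinct and the $h_i$ are nonzero. Adding to $A$ a symmetric matrix $Z$ with $\|Z\|\le\delta/2$ changes each $|h_i|$ and each $|\sigma_i-\sigma_j|$ by a factor $\exp(O(\|Z\|/\delta))$. The constant depends only on $n$.

*Proof:* If $h_i=0$, the choice $v=z_i$ gives $\delta=0$. For $i\ne j$, take $\zeta=\sigma_i$ and $v$ proportional to $h_jz_i-h_iz_j$. This gives

$$|h_i|\,|\sigma_i-\sigma_j|\ge\delta\,(h_i^2+h_j^2)^{1/2}.$$

Along $A+tZ$, $0\le t\le1$, the same inequality holds with $\delta/2$. The eigenvalues therefore remain simple, and

$$|\dot\sigma_i|\le\|Z\|,\qquad\dot h_i=\sum_{j\ne i}\frac{z_j^tZz_i}{\sigma_i-\sigma_j}\,h_j.$$

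The logarithmic derivatives of $|h_i|$ and $|\sigma_i-\sigma_j|$ are thus at most $2n\|Z\|/\delta$ in modulus. •

## 4. Convergence of the steps when the error matrices tend to zero

Throughout this section we consider an SR1 system in $\mathbb R^n$ with $E_k\to0$. Until Theorem 4.4 we take $n\ge2$.

The first difficulty is that the perturbations in (2.5) might repeatedly make an eigenvector orthogonal to the current step. The next proposition shows that they are too small to do so.

**Proposition 4.1:** For large $k$,

$$\delta(\hat E_k,u_{k+1})\gtrsim c_{k-1}\varepsilon_{k-1}\gtrsim\varepsilon_k/\mu_{k-1}.$$

*Proof:* The matrices $E_k$ and $\hat E_k$ agree on $u_{k+1}^\perp$. We may therefore put

$$\delta_k(\zeta)=\delta(E_k,u_{k+1};\zeta)=\delta(\hat E_k,u_{k+1};\zeta).$$

We claim that

$$\delta_k(\zeta)\ge\frac{c_{k-1}\varepsilon_{k-1}}{4K^2+4}\tag{4.1}$$

if either $\zeta\le\varepsilon_{k-1}/(2K)$ or $\delta_{k-1}(\zeta)\ge(K+1)\varepsilon_{k-1}$.

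In the first case (4.1) follows from $E_k\succeq(\varepsilon_{k-1}/K)I$. In the second case we may assume $\zeta>\varepsilon_{k-1}/(2K)$. Let $v$ attain $d=\delta_k(\zeta)$. Since $u_k^tE_kv=\lambda_ku_{k+1}^tv=0$, we have $|u_k^tv|\le d/\zeta$. Put

$$w=v-a\,u_{k-1},\qquad a=\frac{u_k^tv}{c_{k-1}},\qquad\text{so that}\qquad w^tu_k=0,\quad|a|\le\frac d{\zeta c_{k-1}}.$$

If $|a|\ge\frac12$, then $d\ge c_{k-1}\varepsilon_{k-1}/(4K)$, and (4.1) holds. Otherwise $|w|\ge\frac12$, and

$$|(E_k-\zeta I)w|\ge(\delta_{k-1}(\zeta)-K\varepsilon_{k-1})|w|\ge\tfrac12\varepsilon_{k-1}.$$

On the other hand $|E_ku_{k-1}|\le K\varepsilon_{k-1}\le2K^2\zeta$, so

$$|(E_k-\zeta I)w|\le d+|a|(2K^2+1)\zeta\le(2K^2+2)\,d/c_{k-1}.$$

These two inequalities prove the claim.

By (3.1) and $\mu_k\to0$, there is a $k_1$ such that the right side of (4.1) is at least $(K+1)\varepsilon_k$ for all $k\ge k_1$. Let $\zeta_0=\varepsilon_{k_1-1}/(2K)$. For $\zeta\le\zeta_0$, the first case gives (4.1) at $k=k_1$. The second case then gives it for all later $k$, by induction.

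Finally, a minimizing $\zeta$ is a Rayleigh quotient of $E_k$. Since $E_k\to0$, it is at most $\zeta_0$ for large $k$. •

Thus Proposition 3.4 applies to the passage from $(\hat E_k,u_{k+1})$ to $(E_{k+1},u_{k+1})$, with factors $1+O(\mu_{k-1})$.

Suppose that $\delta(A,u)>0$. Then $u,Au,\dots,A^{n-1}u$ is a basis, and we define the *dual vector* $q$ by

$$q^tA^lu=0\quad(0\le l\le n-2),\qquad q^tA^{n-1}u=1.$$

Put $p_l=|A^lq|$ and $\Omega=|\det[q,Aq,\dots,A^{n-1}q]|$. By Lagrange interpolation, $q=\sum\eta_iz_i$, where

$$\eta_i=\frac1{h_i\prod_{j\ne i}(\sigma_i-\sigma_j)},\qquad p_l^2=\sum_i\sigma_i^{2l}\eta_i^2,\qquad\Omega=\prod_i|\eta_i|\prod_{i<j}|\sigma_i-\sigma_j|.\tag{4.2}$$

We write $q_k$, $p_{l,k}$ and $\Omega_k$ for these objects at $(E_k,u_k)$, where $l=-1$ is also allowed. The next proof uses the invariance of the dual vector under feedback, a familiar fact in linear control theory.

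**Proposition 4.2:** For $0\le l\le n-1$,

$$p_{l,k+1}=\lambda_k\,p_{l-1,k}\,(1+O(\mu_{k-1})),\qquad\Omega_{k+1}=\frac{\lambda_k^n\,\Omega_k}{\det E_k}\,(1+O(\mu_{k-1})).$$

*Proof:* By (2.4), the dual vector of $(E_k,u_{k+1})$ is $\hat q=\lambda_kE_k^{-1}q_k$. The vectors $E_k^l\hat q$ with $0\le l\le n-2$ are orthogonal to $u_{k+1}$. By induction on $l$,

$$\hat E_k^l\hat q=E_k^l\hat q\qquad(0\le l\le n-1).$$

Hence $\hat q$ is also the dual vector of $(\hat E_k,u_{k+1})$. For this pair the two formulas hold exactly, without the error factors.

We now pass to $E_{k+1}$ and use (4.2). By Propositions 3.1, 3.4 and 4.1, the $|\eta_i|$, the eigenvalue gaps and the nonzero eigenvalues all change by factors $1+O(\mu_{k-1})$. This settles $\Omega$ and $p_0$.

For $l\ge1$, the eigenvalue that was zero contributes a further term $O(\varepsilon_k^{2l}|\hat q|^2)$ to $p_l^2$. Since $|E_k^l\hat q|\ge(\varepsilon_{k-1}/K)^l|\hat q|$, the relative size of this term is $O(\mu_{k-1}^2)$. •

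The lengths $p_l$ therefore shift by one place at each iteration. We next estimate the length that leaves and the length that enters.

**Proposition 4.3:** Let $\rho_k=c_{k-1}\,p_{-1,k}\det E_k$. Then

$$c_k\,p_{n-1,k}\ge\frac{\operatorname{tr}E_k}{\mu_k}\ge1,\qquad\rho_k=1+O(\mu_{k-2}).$$

*Proof:* By the Cayley–Hamilton theorem, $q_k^tE_k^nu_k=\operatorname{tr}E_k$. Therefore

$$p_{n-1,k}\ge u_{k+1}^tE_k^{n-1}q_k=\operatorname{tr}E_k/\lambda_k.$$

Also $\operatorname{tr}E_k-\mu_k=\operatorname{tr}\hat E_k\ge0$. This proves the first assertion.

For the second, split $E_{k+1}^{-1}q_{k+1}$ into its component along the last eigenvector $z_n$ of $E_{k+1}$ and a remainder. The last eigenvector of $\hat E_k$ is $u_k$, so $|h_n|=c_k(1+O(\mu_{k-1}))$. By (4.2), the length of the component, multiplied by $c_k\det E_{k+1}$, is

$$\frac{c_k}{|h_n|}\prod_{i<n}\frac{\sigma_i}{\sigma_i-\sigma_n}=1+O(\mu_{k-1}).$$

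The remainder has length at most $p_{0,k+1}/\sigma_{n-1}\lesssim\lambda_kp_{-1,k}/\varepsilon_{k-1}$. By (3.2) and (3.1), this length multiplied by $c_k\det E_{k+1}$ is

$$\lesssim\frac{\varepsilon_k}{\varepsilon_{k-1}}\,p_{-1,k}\det E_k\lesssim\mu_{k-1}\rho_k.$$

Hence $|\rho_{k+1}-1|\lesssim\mu_{k-1}(1+\rho_k)$. Since $\mu_k\to0$, the $\rho_k$ are bounded, and the assertion follows. •

We can now prove the main result of this section.

**Theorem 4.4:** Consider an SR1 system in $\mathbb R^n$ with $E_k\to0$. Then

(i) $c_k\asymp1$;

(ii) $\lambda_k\asymp\varepsilon_{k-n}$, and for $1\le l\le n$ the $l$-th smallest eigenvalue of $E_k$ is $\asymp\varepsilon_{k-l}$; and

(iii) there is a Napier cycle $\{v_k\}$ in $\mathbb R^n$ with $|u_k-v_k|=O(\varepsilon_{k-n-1})$.

*Proof:* If $n=1$, then $u_{k+1}=u_k$ and $\hat E_k=0$, and everything follows from (2.5). Let $n\ge2$ and define

$$Y_k=c_{k-1}\,\frac{\Omega_k}{p_{0,k}\,p_{1,k}\cdots p_{n-1,k}}.$$

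Hadamard's inequality gives $0<Y_k\le c_{k-1}\le1$. By Propositions 4.2 and 4.3,

$$\frac{Y_{k+1}}{Y_k}=\frac{c_k\,p_{n-1,k}}{\rho_k}\,(1+O(\mu_{k-1}))=c_k\,p_{n-1,k}\,(1+O(\mu_{k-1}+\mu_{k-2})).\tag{4.3}$$

The factor $c_kp_{n-1,k}$ is at least one, and the errors are summable. Hence $Y_k$ is bounded away from zero, which proves (i). It also follows from (4.3) that $p_{n-1,k}\asymp1$. Proposition 4.3 then gives

$$\|E_k\|\asymp\mu_k\asymp\lambda_k.$$

Applying Proposition 4.2 $n$ times, we find $p_{n-1,k+n}\asymp\lambda_k\cdots\lambda_{k+n-1}\,p_{-1,k}$. Since $\rho_k\asymp1$, this says that

$$\det E_k\asymp\lambda_k\lambda_{k+1}\cdots\lambda_{k+n-1}.\tag{4.4}$$

Comparing (4.4) with (3.2) gives $\lambda_{k+n}\asymp\varepsilon_k$.

For $0\le i\le n$ we have

$$E_k=\sum_{j=k}^{k+i-1}\mu_ju_{j+1}u_{j+1}^t+E_{k+i}+O(\varepsilon_k).\tag{4.5}$$

Taking $i=n-l$ shows that the $l$-th smallest eigenvalue of $E_k$ is $O(\varepsilon_{k-l})$. By (4.4), the product of the eigenvalues is $\asymp\varepsilon_{k-1}\cdots\varepsilon_{k-n}$. This proves (ii).

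Now take $i=n$ in (4.5). The last two terms are $O(\varepsilon_k)$, which is of smaller order than the least eigenvalue of $E_k$. Hence

$$\det E_k\asymp\mu_k\cdots\mu_{k+n-1}\,\det[u_{k+1},\dots,u_{k+n}]^2.$$

By (4.4),

$$|\det[u_{k+1},\dots,u_{k+n}]|\asymp1.\tag{4.6}$$

Next we use approximate heredity, as in [4]. We have $E_{j+1}u_j=O(\varepsilon_j)$ and $\hat E_k=(I-u_{k+1}u_k^t/c_k)E_k$. By (i), it follows that $E_ku_j=O(\varepsilon_j)$ for $j<k<j+n$. For these indices,

$$u_{k+1}^tu_j=\frac{u_k^tE_ku_j}{\lambda_k}=O\left(\frac{\varepsilon_j}{\varepsilon_{j-1}}\right)=O(\varepsilon_{j-n-1}).\tag{4.7}$$

By (4.6) and (4.7), each of $u_k$ and $u_{k+n+2}$ lies within $O(\varepsilon_{k-n-1})$ of a unit normal to the span of $u_{k+2},\dots,u_{k+n}$. Every limit point of $(u_k,\dots,u_{k+n+2})$ satisfies the hypotheses of Proposition 3.2, and this fixes the relative sign. Thus

$$u_{k+n+2}=(-1)^{n-1}u_k+O(\varepsilon_{k-n-1}).$$

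The limits $v_k=\lim_{i\to\infty}(-1)^{(n-1)i}u_{k+i(n+2)}$ therefore exist and satisfy the estimate in (iii). They form a Napier cycle by (i), (4.6) and (4.7). •

## 5. Extension to a nonzero limit

We now drop the assumption $E_k\to0$. Separating the eigenvalues that vanish in the limit from those that do not is an idea of Ge and Powell [2].

**Theorem 5.1:** Consider any SR1 system in $\mathbb R^N$. Let $E^*=\lim E_k$, and let $M$ be the dimension of its null space $S^*$. Then $M\geq1$, and

(i) $c_k\asymp1$ and $\lambda_k\asymp\|E_k-E^*\|\asymp\varepsilon_{k-M}$;

(ii) for $1\le l\le M$ the $l$-th smallest eigenvalue of $E_k$ is $\asymp\varepsilon_{k-l}$; and

(iii) $\operatorname{dist}(u_k,S^*)=O(\varepsilon_k)$, and $|u_k-v_k|=O(\varepsilon_{k-M-1})$ for some Napier cycle $\{v_k\}$ in $S^*$.

*Proof:* Since $\lambda_k\to0$, we have $M\ge1$. Suppose first that $M<N$. Let $3\sigma$ be the least positive eigenvalue of $E^*$. For large $k$, the matrix $E_k$ has $M$ eigenvalues below $\sigma$, and the others exceed $2\sigma$. Let $\Pi_k$ be the spectral projection for the first group, and put $b_k=|(I-\Pi_k)u_k|$.

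The matrix $X=(I-\Pi_{k+1})\Pi_k$ satisfies

$$E_{k+1}X-XE_k=(I-\Pi_{k+1})(E_{k+1}-E_k)\Pi_k.$$

The left side has norm at least $\sigma\|X\|$. The two projections have equal rank, so

$$\|\Pi_{k+1}-\Pi_k\|=\|X\|\lesssim\mu_kb_{k+1}+\varepsilon_k.$$

By (2.4),

$$2\sigma b_k\le\lambda_k|(I-\Pi_k)u_{k+1}|\lesssim\lambda_k(b_{k+1}+\varepsilon_k).$$

Thus $b_k\le\frac12b_{k+1}+O(\varepsilon_{k+1})$ for large $k$. Iterating and using $b_j\le1$, we obtain

$$b_k=O(\varepsilon_{k+1}),\qquad\Pi_{k+1}-\Pi_k=O(\varepsilon_k).\tag{5.1}$$

Choose $N\times M$ matrices $P_k$ whose columns are orthonormal bases of the ranges of the $\Pi_k$, with $P_{k+1}-P_k=O(\varepsilon_k)$. This can be done recursively, by orthonormalizing $\Pi_{k+1}P_k$. At each stage, a further rotation of size $O(\varepsilon_k)$ makes $P_{k+1}^tu_{k+1}$ a positive multiple of $P_k^tu_{k+1}$. Put

$$E_k'=P_k^tE_kP_k,\qquad u_k'=P_k^tu_k/|P_k^tu_k|.$$

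Since $E_k'P_k^tu_k=\lambda_kP_k^tu_{k+1}$, the primed sequences satisfy (2.4).

By (5.1), both $P_k^tu_k$ and $P_k^tu_{k+1}$ have length $1+O(\varepsilon_k^2)$. Also

$$(P_k^tu_k)^tE_k'(P_k^tu_k)=u_k^tE_ku_k+O(\varepsilon_k^2),\qquad u_k^tE_ku_k\gtrsim\varepsilon_{k-1}.$$

Hence $\lambda_k'$, $c_k'$ and $\mu_k'$ differ from $\lambda_k$, $c_k$ and $\mu_k$ by factors $1+O(\varepsilon_k)$. It follows that (2.5) holds for the primed sequences, with a larger $K$.

We thus have an SR1 system in $\mathbb R^M$ with $E_k'\to0$. Moreover $u_k=P^*u_k'+O(\varepsilon_k)$, where $P^*=\lim P_k$ has range $S^*$. Theorem 4.4 now gives every assertion except the estimate of $\|E_k-E^*\|$. When $M=N$ it does so directly.

In both cases $\|E_{k+1}-E_k\|=\mu_k+O(\varepsilon_k)\asymp\varepsilon_{k-M}$. The series for $E_k-E^*$ is dominated by its first term, which completes the proof. •

## 6. Application to the corrected SR1 method

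Let $w_k=s_k/(s_k^tFs_k)^{1/2}$ denote the normalized steps.

**Theorem 6.1:** Assume (2.1) and (2.2). Then the iteration (1.2) is well defined, $x_k\to x^*$, and $H_k$ converges to a matrix $H^*$. The subspace $S=\{s:H^*s=Fs\}$ has dimension $M\ge1$, and the following hold.

(i) We have $\operatorname{dist}(w_k,S)=O(e_k)$. There is a Napier cycle $\{v_k\}$ in $S$, for the inner product defined by $F$, such that

$$|w_k-v_k|=O(e_{k-M-1}),\qquad v_{k+M+2}=(-1)^{M-1}v_k.$$

(ii) The denominators satisfy $(B_ks_k-y_k)^ts_k\gtrsim|B_ks_k-y_k|\,|s_k|$.

(iii) We have $e_{k+1}\asymp e_k\,e_{k-M}$ and $\|H_k-H^*\|\asymp e_{k-M}$.

(iv) The sequence $\tau_M^{-k}\log(1/e_k)$ has a finite positive limit. The Q-order and the R-order of $\{x_k\}$ are therefore exactly $\tau_M$, which is at least $\tau_N$.

*Proof:* Apply Theorem 5.1 to the system (2.6). We have $R_k=R^*+O(\varepsilon_k)$, where $(R^*)^tR^*=F$. Also

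$$B_k=R_k^t(I-E_k)^{-1}R_k,\qquad H_k=B_k+O(\varepsilon_k),$$

and the inverses $(I-E_k)^{-1}$ are bounded. Hence $H_k\to H^*=(R^*)^t(I-E^*)^{-1}R^*$, and $S=(R^*)^{-1}S^*$. Furthermore $w_k=(R^*)^{-1}u_k+O(\varepsilon_k)$.

Since $e_k\asymp\varepsilon_k$, assertions (i) and (iii) follow from Theorem 5.1 and (2.5). Assertion (iv) follows from Proposition 3.3.

For (ii), note that $B_ks_k-y_k=B_{k+1}s_{k+1}$ and $B_{k+1}w_{k+1}-Fv_{k+1}\to0$. The numbers $v_k^tFv_{k+1}$ are positive and periodic, which gives the bound. •

After the change of variables that makes $F=I$, part (i) shows that the normalized steps converge to $S$ at an R-linear rate, in the sense of Definition 5.1 of [1]. By Theorem 4.5 of [1] and continuity, their projections on $S$ are uniformly linearly independent with gap zero. Part (ii) is the denominator condition assumed in [4].

The integer $M$ depends on the run, but a proper subspace is exceptional.

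**Theorem 6.2:** Fix $f$ satisfying (2.1) and $\kappa>0$ with $\kappa\ge L/\nu$. For Lebesgue almost every pair $(x_0,H_0)$ with $H_0\succeq F(x_0)$ we have $M=N$. For these pairs $H_k\to F$, the steps are uniformly linearly independent in $\mathbb R^N$, and the order is exactly $\tau_N$.

The proof, a comparison of volumes based on Theorem 6.1, is given in the Appendix.

Every value $1\le M\le N$ does occur. Take $f(x)=\frac12|x|^2$, let $H_0\succ I$ be block diagonal with a leading block of order $M$, and let $x_0$ lie in the corresponding coordinate subspace. The run stays in that subspace, and Theorem 6.2 applies there.

## 7. Convergence results for the uncorrected update

We now take $\kappa=0$ and drop (2.1) and (2.2). We assume instead that $f$ is $C^3$ near a stationary point $x^*$, that $F\succ0$, and that the cubic form

$$T(u)=\nabla^3f(x^*)[u,u,u]$$

is not identically zero. The error matrices may now be indefinite, so Section 4 does not apply. We show directly that the periodic regime persists once it is entered, and that generic local runs enter it.

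By affine invariance we may take $x^*=0$ and $F=I$. In this section put

$$D_k=H_k-I,\qquad u_k=s_k/\varepsilon_k,\qquad\xi_k=(y_k-s_k)/\varepsilon_k^2,\qquad r_k=D_ku_k-\varepsilon_k\xi_k.$$

Then

$$D_{k+1}=D_k-\frac{r_kr_k^t}{r_k^tu_k},\qquad D_{k+1}u_k=\varepsilon_k\xi_k,\qquad s_{k+1}=\varepsilon_kH_{k+1}^{-1}r_k.\tag{7.1}$$

As $x_k$ and $D_k$ tend to zero, we have $x_k=-s_k+o(\varepsilon_k)$. Taylor's theorem then gives

$$\xi_k=O(1),\qquad u_k^t\xi_k=-\tfrac12T(u_k)+o(1).\tag{7.2}$$

The *frame* of a basis $(b_1,\dots,b_N)$ is the orthonormal basis obtained by the Gram–Schmidt process applied in the order $b_N,\dots,b_1$, with the indices retained.

**Proposition 7.1:** Let $(b_i)$ range over a compact set of bases, and let $t_i>0$ satisfy $t_{i+1}/t_i=O(\gamma)$, where $\gamma\to0$. Suppose that $D$ is symmetric and

$$|b_i^tDb_i|\asymp t_i,\qquad b_i^tDb_j=O(t_j)\quad(i<j).$$

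Order the eigenvalues $\sigma_i$ of $D$ by decreasing modulus. Then $|\sigma_i|\asymp t_i$, and the eigenvectors lie, up to sign, within $O(\gamma)$ of the frame of $(b_i)$.

*Proof:* The hypotheses persist when the basis is replaced by its frame. In that frame, $D$ differs by $O(t_{i+1})$ from its leading $i\times i$ block bordered with zeros. Here we set $t_{N+1}=0$.

After scaling on both sides by $\operatorname{diag}(t_j^{-1/2})$, the block has diagonal entries of modulus $\asymp1$ and other entries $O(\gamma^{1/2})$. The inverse of the unscaled block is therefore $O(1/t_i)$.

Thus $i$ eigenvalues of $D$ have modulus $\gtrsim t_i$, and the others are $O(t_{i+1})$. The invariant subspace of the first group lies within $O(t_{i+1}/t_i)$ of the span of the first $i$ frame vectors. This holds for each $i$, and $\|D\|=O(t_1)$, so the result follows. •

A *configuration* $\omega=(z_1,\dots,z_N;u)$ consists of an orthonormal basis and a unit vector, each vector taken up to sign, such that every $h_i=z_i^tu$ is nonzero. Define

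$$\Psi(\omega)=(z_1',\dots,z_N';z_1),$$

where $(z_i')$ is the frame of $(z_2,\dots,z_N,u)$.

**Proposition 7.2:** The map $\Psi$ takes configurations smoothly to configurations, and $\Psi^{N+2}$ is the identity. With suitable signs, the last entries along an orbit form a Napier cycle.

*Proof:* We have $z_N'=u$. For $i<N$, the vector $z_i'$ is proportional to

$$h_{i+1}\sum_{j\le i}h_jz_j-\Big(\sum_{j\le i}h_j^2\Big)z_{i+1}.$$

Thus no $z_i'$ is orthogonal to $z_1$, and $\Psi(\omega)$ is a configuration. The map is injective, because

$$\operatorname{span}(z_{i+1},\dots,z_N)=\operatorname{span}(z_i',\dots,z_N')\cap z_1^\perp.$$

Let $v_k$ be the last entry of $\Psi^k(\omega)$, with signs chosen so that $v_k^tv_{k+1}>0$. For $k\ge N$, the basis in $\Psi^k(\omega)$ is the frame of $(v_{k-N},\dots,v_{k-1})$. Hence these vectors are independent, and $v_{k+1}$ is orthogonal to $v_{k-N+1},\dots,v_{k-1}$. By Proposition 3.2 the orbit eventually has period $N+2$. By injectivity it has this period from the start. •

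Call $\omega$ *good* if $T(v_k)\ne0$ along its orbit. The good configurations form an open set. This set is not empty: for a fixed orbit, the finitely many functions $Q\mapsto T(Qv_k)$ are analytic and not identically zero on the connected group of rotations.

Let $\sigma_i$ and $z_i$ be the eigenvalues and eigenvectors of $D_k$, ordered by decreasing modulus. The configuration at step $k$ is $(z_1,\dots,z_N;u_k)$. The *separation* at step $k$ is the largest of

$$\gamma_0=|\sigma_1|,\qquad\gamma_i=|\sigma_{i+1}/\sigma_i|\quad(1\le i<N),\qquad\gamma_N=|x_k|/|\sigma_N|.$$

**Proposition 7.3:** Let $\omega$ be good. Suppose that at some step the configuration is sufficiently near $\omega$ and the separation is sufficiently small. Then all later steps are well defined, and the separations tend to zero. The configurations remain in a compact set of good configurations and approach an orbit of $\Psi$. With $\sigma_{N+1}(D_k)$ interpreted as $\varepsilon_k$,

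$$|\sigma_i(D_{k+1})|\asymp|\sigma_{i+1}(D_k)|,\qquad\frac{\varepsilon_{k+1}}{\varepsilon_k}\asymp|r_k^tu_k|\asymp|\sigma_1(D_k)|.\tag{7.3}$$

These estimates hold from the given step onward. The compact set and the constants depend only on $f$ and $\omega$.

*Proof:* Fix a compact neighborhood of the orbit of $\omega$ consisting of good configurations. Consider a step with configuration $\omega_k$ in this neighborhood and small separation $\gamma$. Then $|x_k|\asymp\varepsilon_k$ and

$$r_k=\sigma_1(h_1z_1+O(\gamma)),\qquad|r_k^tu_k|\asymp|\sigma_1|,\qquad r_k^tz_i=O(|\sigma_i|).$$

By (7.1), for $i,j\ge2$,

$$z_i^tD_{k+1}z_j=z_i^tD_kz_j+O(|\sigma_i\sigma_j/\sigma_1|).$$

By (7.2), $D_{k+1}u_k=O(\varepsilon_k)$ and $|u_k^tD_{k+1}u_k|\asymp\varepsilon_k$. Proposition 7.1 therefore applies to $D_{k+1}$, with the basis $(z_2,\dots,z_N,u_k)$ and $t_i=|\sigma_{i+1}|$. Also $H_{k+1}=I+O(\gamma)$, so $u_{k+1}=\pm z_1+O(\gamma)$. This proves (7.3) and

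$$\omega_{k+1}=\Psi(\omega_k)+O(\gamma).$$

Up to bounded factors, the step replaces $(\gamma_0,\dots,\gamma_N)$ by $(\gamma_0\gamma_1,\gamma_2,\dots,\gamma_N,\gamma_0)$. After $N+2$ steps the separation is therefore $O(\gamma^2)$. By Proposition 7.2, the configuration has then returned to within $O(\gamma)$ of $\omega_k$.

The displacements over successive periods thus have sum $O(\gamma)$. By induction the configurations never leave the chosen neighborhood, and they converge along each residue class modulo $N+2$. •

**Theorem 7.4:** Let $f$ be $C^3$ near a stationary point $x^*$, with $F\succ0$ and $T\not\equiv0$. There is a nonzero polynomial $\mathcal P$ in a symmetric matrix and a vector with the following property.

If $\mathcal P(H_0,z)\ne0$ and $t>0$ is sufficiently small, then (1.2) with $\kappa=0$ and $x_0=x^*+tz$ is well defined. Moreover $x_k\to x^*$ and $H_k\to F$, and assertions (iii) and (iv) of Theorem 6.1 hold with $M=N$. Up to sign, the $w_k$ approach a Napier cycle in $\mathbb R^N$ for the inner product defined by $F$. The bound on $t$ is uniform on compact subsets of $\{\mathcal P\ne0\}$.

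*Proof:* We follow the first $2N+1$ steps as $t\to0$. Along the way we impose finitely many conditions, each saying that a rational function of $(H_0,z)$ is nonzero.

*Steps $0$ to $N-1$.* Require that the first $N$ steps of SR1 on $\frac12|x|^2$, started from $(z,H_0)$, have nonsingular matrices and nonzero denominators. By heredity, its steps $\bar s_0,\dots,\bar s_{N-1}$ are independent and its next matrix is $I$. For $k\le N$, the quantities $s_k/t$ and $H_k$ tend to those of this quadratic run, and $(y_k-s_k)/t^2$ has a limit.

For $j<k$ put $a_{k,j}=H_ks_j-y_j$. Then $a_{j+1,j}=0$ and

$$a_{k+1,j}=a_{k,j}-(H_ks_k-y_k)\,\frac{s_k^ta_{k,j}+s_k^t(y_j-s_j)-(y_k-s_k)^ts_j}{(H_ks_k-y_k)^ts_k}.$$

By induction, $a_{N,j}/t^2$ has a limit for each $j<N$. Since $D_Ns_j=a_{N,j}+y_j-s_j$, the matrix $D_N/t$ has a limit. All these limits are rational in $(H_0,z)$.

*Step $N$.* The vector $(H_Ns_N-y_N)/t^2$ has a limit $\bar s_{N+1}$. Require $\bar s_{N+1}^t\bar s_N\ne0$. Then $D_{N+1}/t$ has a limit $\bar D_{N+1}$, and $s_{N+1}/t^2\to\bar s_{N+1}$.

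*Steps $N+1$ to $2N$.* Require successively that $\bar s_k^t\bar D_k\bar s_k\ne0$ and $T(\bar s_k)\ne0$, and define

$$\bar s_{k+1}=\bar D_k\bar s_k,\qquad\bar D_{k+1}=U(\bar D_k,\bar s_k,0).$$

By (7.1), $D_k/t\to\bar D_k$ and $s_k/t^{k-N+1}\to\bar s_k$. By heredity again, $\bar s_{N+1},\dots,\bar s_{2N}$ are independent.

In these steps $|r_k|\asymp|r_k^tu_k|\asymp t$. Induction in (7.1) gives, for $N<j<k\le2N+1$,

$$D_ku_j=O(\varepsilon_j),\qquad u_j^tD_ku_j=\varepsilon_ju_j^t\xi_j+O(\varepsilon_j^2/t).$$

Since $\varepsilon_j=O(t^2)$, it follows from (7.2) that Proposition 7.1 applies to $D_{2N+1}$ in the basis $(u_{N+1},\dots,u_{2N})$. The separation at step $2N+1$ is therefore $O(t)$. The eigenvectors tend to the frame of $(\bar s_{N+1},\dots,\bar s_{2N})$, and $u_{2N+1}$ tends to the direction of $\bar s_{2N+1}$.

Require that this limit be a good configuration. If the Gram–Schmidt process is performed without normalization, this is again a finite set of rational conditions. Proposition 7.3 now applies for small $t$. By (7.3), $|\sigma_1(D_k)|\asymp\varepsilon_{k-N}$, and the conclusions follow from Propositions 3.3 and 7.2. All the limits above are locally uniform in $(H_0,z)$.

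*The conditions can be met simultaneously.* Take a good configuration $(z_1,\dots,z_N;u)$. Let $D_0=\sum_i\gamma^iz_iz_i^t$ with $\gamma$ small and fixed, and let $z=-H_0u$. For all small $t$, Proposition 7.3 applies from step $0$. By (7.3), as $t\to0$,

- $\varepsilon_k\asymp t$ for $k\le N$, and $\varepsilon_k\asymp t^{k-N+1}$ for $N\le k\le2N+1$;
- $|r_k^tu_k|\asymp1$ for $k<N$, and $|r_k^tu_k|\asymp t$ for $N\le k\le2N$.

The matrices $H_k$ stay near $I$, and the configurations stay in a compact set of good ones. Letting $t\to0$ shows, one condition after another, that each of our rational functions is defined and nonzero at this $(H_0,z)$. The product of their numerators and denominators is the required polynomial. •

The matrix $H_0$ in this theorem need not be near $F$, or even positive definite. For almost every $H_0$, the proportion of starting points in the ball of radius $t$ about $x^*$ for which the conclusions hold tends to one as $t\to0$.

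## 8. Final comments

In [1] the steps are treated as given, and the matrices are analyzed from them. The argument above depends on the reverse coupling, by which the error matrix chooses the next step. An error that is large compared with the others draws the step toward itself, and the SR1 update then removes it. Relation (4.3) shows that the steps cannot degenerate in this process. For the corrected method under (2.1) and (2.2), the situation considered in [1], a limiting subspace with uniformly independent steps inside it, is the only one that occurs.

The results are asymptotic, and the constants in Theorem 6.1 depend on the run. The limiting cycle can be badly conditioned. Because convergence is doubly exponential, a computation in ordinary precision may also end before one period is complete. There is therefore no conflict with the observations in [7].

The correction requires bounds for $L/\nu$ and for the initial Hessian, and it gives up finite termination on quadratics. Theorem 6.2 concerns almost every pair $(x_0,H_0)$ and makes no claim for a prescribed $H_0$. For the uncorrected method we have proved only the generic local statement of Theorem 7.4. We do not know whether almost every convergent run of that method becomes periodic.

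## Appendix

We prove Theorem 6.2. Since $M\ge1$, we may take $N\ge2$. By Proposition 2.1, one iteration of (1.2) is a $C^1$ map $\Phi$ of the open set

$$\mathcal D=\{(x,H):x\ne x^*,\ H\succ F(x)\}$$

into itself. The admissible pairs outside $\mathcal D$ form a null set. For a single step we omit the index and write

$$\Phi(x,H)=(x',H'),\qquad g'=\nabla f(x'),\qquad\chi=1+\kappa|s|,\qquad\hat s=s/|s|,\qquad d=\tfrac12N(N+1).$$

**Proposition A.1:** Let $Z=\hat B-F(x)-\kappa y\hat s^t/\chi$. Then

$$|\det\Phi'|\ge\frac{|\det Z|}{\det B},\qquad\hat s^tZ\hat s\le-\tfrac14\kappa\nu|s|.$$

The inverse image under $\Phi$ of a null set is a null set.

*Proof:* The map $(x,H)\mapsto(x,B)$ acts injectively on each ray of matrices. Its Jacobian determinant is $(1+\kappa|H^{-1}\nabla f(x)|)^{d-1}\ge1$.

For the map $(x,B)\mapsto(x',H')$, treat $s$ as an independent variable and consider

$$(x,s,B)\longmapsto(x',s,H')=\left(x+s,\ s,\ \chi\Big(B+\frac{g'(g')^t}{(g')^ts}\Big)\right).$$

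This map has Jacobian determinant $\chi^d$, and under it

$$G:=Bs+\nabla f(x)=H's/\chi-\nabla f(x')+\nabla f(x'-s).$$

The derivatives of the two expressions with respect to $s$ are $B$ and, on $G=0$, the matrix $Z$. Replace $s$ by $G$ in both the source and the target. The resulting map preserves $G$ and restricts on $G=0$ to $(x,B)\mapsto(x',H')$. The Jacobian determinant of this restriction therefore has modulus $\chi^d|\det Z|/\det B$.

By (2.3),

$$\hat s^tZ\hat s=\hat s^tJ\hat s/\chi-\hat s^tF(x)\hat s\le-\tfrac14\kappa\nu|s|.$$

For fixed $x$, the map $B\mapsto s$ is a submersion. Its fibers are open subsets of the affine spaces $\{B:Bs=-\nabla f(x)\}$. On each of these spaces $\det Z$ is a polynomial in $B$. It is not the zero polynomial, since adding $t(I-\hat s\hat s^t)$ to $B$ produces the leading term $t^{N-1}\hat s^tZ\hat s$. By Fubini's theorem, $\Phi$ is a local diffeomorphism outside a relatively closed null set. The last assertion follows. •

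Given a constant $\Lambda>0$, call a step *regular* if both endpoints lie within distance one of $x^*$, if $\kappa|s|\le\frac12$, and if the second smallest eigenvalue of $\hat B-J$ is at least $\Lambda|s|$.

**Proposition A.2:** If $\Lambda$ is large enough, depending only on $f$ and $\kappa$, then at most $N+1$ regular steps lead to a given $(x',H')$.

*Proof:* The vector $s$ and the pair $(x',H')$ determine $(x,H)$. Let $s_1\neq s_2$ be two such steps, with $|s_2|\le|s_1|$, and put $\Delta=|s_1-s_2|$. Then $\|J_1-J_2\|\le L\Delta/2$.

Since $H'/\chi_i-J_i$ is positive semidefinite and annihilates $s_i$,

$$\chi_i=\min_{v\neq0}\frac{v^tH'v}{v^tJ_iv}.$$

Each of $\chi_1,\chi_2$ is thus at most $1+\kappa\Delta/2$ times the other. As $\chi_i\le\frac32$, this gives $|s_1|-|s_2|\le\frac34\Delta$. Moreover,

$$|(\hat B_1-J_1)s_2|=|((\chi_2/\chi_1)J_2-J_1)s_2|\le C_0\Delta|s_2|,$$

where $C_0$ depends only on $f$ and $\kappa$. The component of $s_2$ orthogonal to $s_1$ therefore has length at most $C_0\Delta/\Lambda$.

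If $s_1^ts_2\ge0$, it follows that $\Delta\le(\frac34+\sqrt2\,C_0/\Lambda)\Delta$. This is impossible for $\Lambda\ge6C_0$. Hence distinct steps have negative inner products, and at most $N+1$ vectors in $\mathbb R^N$ can have this property. •

*Proof of Theorem 6.2:* Fix $M<N$ and consider a run with this value of $M$. We have

$$\hat B_k-J_k=R_k^t\hat E_k(I-\hat E_k)^{-1}R_k.$$

The ordered eigenvalues of this matrix are comparable to those of $\hat E_k$. By Proposition 3.1 the nonzero ones are $\gtrsim\varepsilon_{k-1}$. In particular, all late steps are regular.

Next, $Z_k=\hat B_k-J_k+O(\varepsilon_k)$ and $|\hat s_k^tZ_k\hat s_k|\asymp\varepsilon_k$. Eliminating the block of $Z_k$ on $s_k^\perp$ changes the entry $\hat s_k^tZ_k\hat s_k$ by only $O(\varepsilon_k^2/\varepsilon_{k-1})$. By Proposition 3.1 and Theorem 5.1(ii),

$$|\det Z_k|\asymp\det E_{k+1}\asymp\varepsilon_k\varepsilon_{k-1}\cdots\varepsilon_{k-M+1}.$$

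Define

$$\Theta_k=\varepsilon_k^M\prod_{l=1}^M\varepsilon_{k-l}^{\,l}.$$

The relation $\varepsilon_{k+1}\asymp\varepsilon_k\varepsilon_{k-M}$ shows that $|\det Z_k|\asymp\Theta_{k+1}/\Theta_k$.

For an integer $A\geq1$, let $\mathcal Z_A$ be the Borel set of points of $\mathcal D$ whose runs have the following properties. Every step is regular, $\varepsilon_{k+1}\le\varepsilon_k\le1$ for all $k$, and for all $k\ge M$:

(a) $\varepsilon_k\le2^{-\tau_M^k/A}$, $e_k\le A\varepsilon_k$, and $\|H_k-F\|\le A$;

(b) for $1\le l\le M$, the $l$-th smallest singular value of $H_k-F$ is at most $A\varepsilon_{k-l}$;

(c) the Jacobian determinant of $\Phi^k$ at the initial point has modulus at least $A^{-k}\Theta_k$.

We have $H_k-F=R_k^tE_k(I-E_k)^{-1}R_k+O(\varepsilon_k)$. Together with Theorems 5.1 and 6.1 and the preceding estimates, this shows that every run with the given $M$ has a tail starting in some $\mathcal Z_A$. By Proposition A.1 it suffices to prove that each $\mathcal Z_A$ is null.

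Fix $k\ge M$. Divide $\mathcal Z_A$ into pieces according to the integers $i_0\ge\dots\ge i_M\ge0$ for which

$$2^{-i_l-1}<\varepsilon_{k-l}\le2^{-i_l}.$$

On each piece $\Theta_k$ lies within a fixed factor of a constant $\Theta$.

Lebesgue measure on the symmetric matrices has eigenvalue density proportional to $\prod_{i<j}|\sigma_i-\sigma_j|$. Hence the matrices whose $l$-th smallest singular value is at most $t_l$, for each $l$, have volume $O(\prod_lt_l^{\,l})$. By (a) and (b), the image of a piece under $\Phi^k$ has volume at most

$$C\,\Theta\,2^{-i_0(N-M)}\le C\,\Theta\,2^{-i_0}.$$

Here and below $C$ is independent of $k$ and of the piece.

By Proposition A.2, the map $\Phi^k$ has multiplicity at most $(N+1)^k$ on $\mathcal Z_A$. The area formula and (c) show that the piece itself has volume at most $C(A(N+1))^k\,2^{-i_0}$. There are at most $(i_0+1)^M$ pieces with a given $i_0$, and $i_0\ge\tau_M^k/A-1$ by (a). Therefore

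$$\operatorname{vol}\mathcal Z_A\le C\,(A(N+1))^k\sum_{i\ge\tau_M^k/A-1}(i+1)^M\,2^{-i}.$$

The right side tends to zero as $k\to\infty$. •
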